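# A short proof of the error estimates for multi-penalty regularization in learning theory

Claude

*Autonomous unpublished manuscript*

**Keywords:** Learning theory; Multi-penalty regularization; Error estimate; Energy norm; Manifold learning

**Abstract.** We give a short, self-contained proof of the convergence theorem of Abhishake and Sivananthan for multi-penalty regularization under a general source condition. The error is measured in the norm defined by the regularized empirical problem. One application of the Cauchy–Schwarz inequality in this norm yields both the reproducing kernel Hilbert space estimate and the mean square estimate. The constants are smaller than the original ones, the sample size condition is weaker, and the penalty operator may depend on the data. We also show by an example that the accompanying estimate for the balanced-discrepancy principle fails as stated.

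## 1. Introduction

Let $\{(x_i,y_i)\}_{i=1}^m$ be independent observations of an input $x$ and a real output $y$. A standard way to estimate the regression function is to minimize the empirical square loss over a reproducing kernel Hilbert space, with a penalty on the norm. Multi-penalty regularization adds a second quadratic penalty that carries further prior information. The manifold regularization of Belkin et al. [2] is the leading example.

Abhishake and Sivananthan [1, Theorem 3.6] obtained confidence bounds for this scheme, in two norms, under a general source condition. Their proof extends the single-penalty analysis of Smale and Zhou [12]. It passes through two intermediate functions and treats the two norms separately. The mean square bound requires the square root of the integral operator, a factorization of the empirical inverse and a Neumann series bound.

Later work has concentrated on rates that depend on the effective dimension. Rastogi and Sampath [10] studied Nyström subsampling by estimating products of operators and their inverses. Guo et al. [5] derived rates in expectation from a Neumann expansion and a second order decomposition of inverses, and applied them to manifold regularization. Yu and Ho [14] obtained bounds in expectation for distribution regression with a data-dependent penalty. For a single penalty, Mourtada and Rosasco [7] gave an elementary analysis by exchangeability. It bounds the expected prediction error and does not give the confidence bounds considered here.

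In this paper we prove [1, Theorem 3.6] without comparing inverse operators. We use one intermediate function and one norm that dominates both norms of the theorem. The ingredients are classical. Testing an equation against its error is the usual energy estimate, a relative of the basic inequality of penalized least squares [13]. The random variables we average, and the separate treatment of very small parameters, come from [12] (see also [4]). The second penalty is regarded as a perturbation, as in [1,5,10,14]. Our contribution is to combine these so that a single estimate handles the sampling error and the second penalty in both norms.

Section 2 fixes the notation. Section 3 contains the complete proof, including the concentration inequality, and the application to manifold learning. Section 4, which is not needed for that proof, examines the a posteriori estimate [1, Theorem 4.2].

## 2. The learning problem

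Let $X$ be a compact metric space and $\rho$ a Borel probability measure on $Z=X\times\mathbb R$ with $|y|\le M$ almost surely. Write $\rho_X$ for its marginal on $X$ and $\|\cdot\|_\rho$ for the norm of $\mathscr L^2_{\rho_X}$. The regression function and the generalization error are
$$f_\rho(x)=\int y\,d\rho(y|x),\qquad \mathcal E(f)=\int_Z(f(x)-y)^2\,d\rho .$$
The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from $\rho$, and $\mathbf y=(y_i)_{i=1}^m$.

Let $K$ be a continuous, symmetric, positive semidefinite kernel on $X$, with $\kappa^2=\sup_xK(x,x)>0$. Its reproducing kernel Hilbert space $\mathcal H_K$ is separable, and $f(x)=\langle f,K_x\rangle_K$ with $K_x=K(x,\cdot)$. We give $\mathbb R^m$ the inner product $\langle c,d\rangle_m=\frac1m\sum_ic_id_i$. The sampling operator, its adjoint and the integral operator are
$$S_{\mathbf x}f=(f(x_i))_{i=1}^m,\qquad S_{\mathbf x}^*c=\frac1m\sum_{i=1}^mc_iK_{x_i},\qquad L_Kf=\int_Xf(x)K_x\,d\rho_X(x).$$
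The operator $L_K$ is compact, self-adjoint and non-negative on $\mathscr L^2_{\rho_X}$. It maps this space boundedly into $\mathcal H_K$, and
$$\langle L_Kf,h\rangle_K=\langle f,h\rangle_\rho\qquad(f\in\mathscr L^2_{\rho_X},\ h\in\mathcal H_K).\tag{1}$$

Let $B$ be a bounded operator on $\mathcal H_K$ and put $\mu_B=\inf_{\|f\|_K=1}\|Bf\|_K$. For $\lambda=(\lambda_1,\lambda_2)$ with $\lambda_1>0$ and $\lambda_2\ge0$, define
$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\left\{\|S_{\mathbf x}f-\mathbf y\|_m^2+\lambda_1\|f\|_K^2+\lambda_2\|Bf\|_K^2\right\},$$
$$f_{\lambda_1}=\arg\min_{f\in\mathcal H_K}\left\{\mathcal E(f)+\lambda_1\|f\|_K^2\right\}.$$
Both functionals are continuous and strongly convex. Their minimizers are therefore the unique solutions of
$$Af_{\mathbf z,\lambda}=S_{\mathbf x}^*\mathbf y,\qquad\text{where }A:=S_{\mathbf x}^*S_{\mathbf x}+\lambda_1I+\lambda_2B^*B,\tag{2}$$
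and
$$L_K(f_\rho-f_{\lambda_1})=\lambda_1f_{\lambda_1}.\tag{3}$$

**Definition 2.1.** Let $\phi$ be continuous and increasing on $[0,\|L_K\|]$ with $\phi(0)=0$. The source set $\Omega_{\phi,R}$ consists of the functions $\phi(L_K)g$ with $\|g\|_\rho\le R$.

**Definition 2.2.** The energy norm of $h\in\mathcal H_K$ is given by
$$\|h\|_A^2=\langle Ah,h\rangle_K=\|S_{\mathbf x}h\|_m^2+\lambda_1\|h\|_K^2+\lambda_2\|Bh\|_K^2 .$$

## 3. Convergence analysis

We first compare the energy norm with the two norms of interest. Operator norms in this section are taken on $\mathcal H_K$.

**Proposition 3.1.** *For every $h\in\mathcal H_K$,*
$$\sqrt{\lambda_1}\,\|h\|_K\le\|h\|_A\le\frac{\|Ah\|_K}{\sqrt{\lambda_1}}.\tag{4}$$
*If $\|L_K-S_{\mathbf x}^*S_{\mathbf x}\|\le\lambda_1+\lambda_2\mu_B^2$, then also $\|h\|_\rho\le\|h\|_A$.*

**Proof.** The first inequality is immediate. The second follows from
$$\|h\|_A^2\le\|Ah\|_K\|h\|_K\le\|Ah\|_K\|h\|_A/\sqrt{\lambda_1}.$$
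Under the additional hypothesis, (1) gives
$$\|h\|_\rho^2=\|S_{\mathbf x}h\|_m^2+\langle(L_K-S_{\mathbf x}^*S_{\mathbf x})h,h\rangle_K\le\|S_{\mathbf x}h\|_m^2+(\lambda_1+\lambda_2\mu_B^2)\|h\|_K^2\le\|h\|_A^2.\qquad\square$$

The only probabilistic tool is a special case of the inequality of Pinelis and Sakhanenko [9], which is quoted without proof in [1]. For completeness we prove it by the hyperbolic cosine method of Pinelis [8, Theorem 3.2], using convexity in place of differentiation.

**Proposition 3.2.** *Let $\xi_1,\dots,\xi_m$ be independent copies of a random variable $\xi$ in a real separable Hilbert space. Suppose that $E\|\xi\|^2\le\sigma^2$ and $\|\xi\|\le2\sigma\sqrt m$ almost surely, where $\sigma>0$. Then for $0<\eta<1$, with confidence $1-\eta/2$,*
$$\Big\|\frac1m\sum_{i=1}^m\xi_i-E\xi\Big\|\le\frac{3\sigma\log(4/\eta)}{\sqrt m}.$$

**Proof.** Let $w,v$ be vectors with norms $a,s$, and write $\langle w,v\rangle=\theta as$ with $|\theta|\le1$. Then
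$$\|w+v\|^2=\tfrac{1+\theta}2(a+s)^2+\tfrac{1-\theta}2(a-s)^2 .$$
Since $\cosh\sqrt t=\sum_kt^k/(2k)!$ is convex for $t\ge0$,
$$\cosh\|w+v\|\le\cosh a\cosh s+\theta\sinh a\sinh s\le(e^s-s)\cosh a+\frac{\sinh a}{a}\langle w,v\rangle .\tag{5}$$
The second step uses $\theta\sinh a\,(\sinh s-s)\le\cosh a\,(\sinh s-s)$, and the last term is read as $0$ if $a=0$.

The variables $v_i=(\xi_i-E\xi)/(2\sigma\sqrt m)$ are centered, with $\|v_i\|\le3/2$ and $E\|v_i\|^2\le1/(4m)$. Apply (5) successively with $w=v_1+\dots+v_{i-1}$ and $v=v_i$. The last term has mean zero by independence, and $e^s-s\le1+s^2$ on $[0,3/2]$. Hence
$$E\cosh\Big\|\sum_{i=1}^mv_i\Big\|\le\Big(1+\frac1{4m}\Big)^m\le e^{1/4}.$$
With $\ell=\log(4/\eta)>1$, Markov's inequality shows that $\|\sum_iv_i\|>3\ell/2$ has probability at most $2e^{1/4-3\ell/2}\le2e^{-\ell}=\eta/2$. $\square$

**Theorem 3.1.** *Fix $\lambda_1>0$ and $0<\eta<1$. With confidence $1-\eta$, simultaneously for all $\lambda_2\ge0$ and all bounded $B$,*
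$$\sqrt{\lambda_1}\,\|f_{\mathbf z,\lambda}-f_{\lambda_1}\|_K\le D:=\frac{3\kappa M\log(4/\eta)}{\sqrt{m\lambda_1}}+\frac{\lambda_2}{\lambda_1}\|B^*B\|M,$$
*and $\|f_{\mathbf z,\lambda}-f_{\lambda_1}\|_\rho\le D$ whenever*
$$\lambda_1+\lambda_2\mu_B^2\ge\frac{3\kappa^2\log(4/\eta)}{\sqrt m}.\tag{6}$$

**Proof.** Put $u=f_{\lambda_1}$, $h=f_{\mathbf z,\lambda}-u$ and $\varepsilon=3\log(4/\eta)/\sqrt m$. Pairing (3) with $u$ gives $\int yu(x)\,d\rho=\|u\|_\rho^2+\lambda_1\|u\|_K^2$, so
$$\mathcal E(u)+\|u\|_\rho^2+2\lambda_1\|u\|_K^2=\int_Zy^2\,d\rho\le M^2.\tag{7}$$

The random operator $\langle\cdot,K_x\rangle_KK_x$ has Hilbert–Schmidt norm at most $\kappa^2$, mean $L_K$ and sample mean $S_{\mathbf x}^*S_{\mathbf x}$. By Proposition 3.2, $\|L_K-S_{\mathbf x}^*S_{\mathbf x}\|\le\kappa^2\varepsilon$ with confidence $1-\eta/2$. We work on this event. Let $N$ stand for $\sqrt{\lambda_1}\|\cdot\|_K$ or, when (6) holds, for $\|\cdot\|_\rho$. For either choice, $N\le\|\cdot\|_A$ by Proposition 3.1. We must show that $N(h)\le D$.

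Suppose that $m\lambda_1\ge\kappa^2$, and let $\xi=(y-u(x))K_x$. By (3) and (7),
$$E\xi=\lambda_1u,\qquad E\|\xi\|_K^2\le\kappa^2M^2,\qquad\|\xi\|_K\le\kappa\Big(M+\frac{\kappa M}{\sqrt{\lambda_1}}\Big)\le2\kappa M\sqrt m .$$
By (2),
$$Ah=\Big(\frac1m\sum_{i=1}^m\xi_i-E\xi\Big)-\lambda_2B^*Bu .$$
Proposition 3.2 bounds the norm of the bracket by $\kappa M\varepsilon$ with confidence $1-\eta/2$. Then (4) and (7) give
$$N(h)\le\|h\|_A\le\frac{\kappa M\varepsilon+\lambda_2\|B^*B\|\,\|u\|_K}{\sqrt{\lambda_1}}\le D .$$

If $m\lambda_1<\kappa^2$, then $D\ge2M$. By (2), $\|f_{\mathbf z,\lambda}\|_A^2=\langle\mathbf y,S_{\mathbf x}f_{\mathbf z,\lambda}\rangle_m\le M\|f_{\mathbf z,\lambda}\|_A$. Together with (7), this gives $N(h)\le\|f_{\mathbf z,\lambda}\|_A+N(u)\le2M\le D$.

Neither of the two events depends on $\lambda_2$ or $B$. $\square$

Adding the standard bound for the approximation error of Tikhonov regularization (cf. [6]) gives the main theorem.

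**Theorem 3.2.** *Let $f_\rho\in\Omega_{\phi,R}$, $\Theta(t)=\sqrt t\,\phi(t)$ and $\psi(t)=\phi(t)/\sqrt t$. For $m^{-1/2}$ in the range of $\Theta$, choose*
$$\lambda_1=\Theta^{-1}(m^{-1/2}),\qquad\lambda_2=(\lambda_1/m)^{1/2},$$
*and put $C_B=3\kappa M+\|B^*B\|M+R$. For $0<\eta<1$, the following hold with confidence $1-\eta$, simultaneously for all bounded $B$.*

(i) *If $t/\phi(t)$ is nondecreasing and (6) holds, then*
$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho\le C_B\,\phi(\lambda_1)\log(4/\eta).$$

(ii) *If $\psi(t)$ and $t/\psi(t)$ are nondecreasing, then*
$$\|f_{\mathbf z,\lambda}-f_\rho\|_K\le C_B\,\phi(\lambda_1)\lambda_1^{-1/2}\log(4/\eta).$$

*In* (ii), *$f_\rho$ is identified as usual with its eigenfunction expansion, which converges in $\mathcal H_K$.*

**Proof.** Let $t_j$ be the positive eigenvalues of $L_K$, with eigenfunctions $e_j=L_Ke_j/t_j\in\mathcal H_K$ orthonormal in $\mathscr L^2_{\rho_X}$. By (1), the functions $\sqrt{t_j}\,e_j$ are orthonormal in $\mathcal H_K$. The source condition reads
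$$f_\rho=\sum_j\phi(t_j)g_je_j=\sum_j\psi(t_j)g_j\sqrt{t_j}\,e_j,\qquad\sum_jg_j^2\le R^2 .$$
In case (ii) the function $\psi$ is bounded, so the series converges in $\mathcal H_K$. In both cases, multiplying the $j$th term by $t_j/(t_j+\lambda_1)$ gives an element of $\mathcal H_K$ that solves (3). Thus $f_\rho-f_{\lambda_1}$ is obtained by multiplying the $j$th term by $\lambda_1/(t_j+\lambda_1)$.

If a positive function $\chi$ and $t/\chi(t)$ are both nondecreasing, then
$$\chi(t)\le\chi(\lambda_1)\max\{1,t/\lambda_1\}\le\chi(\lambda_1)\,\frac{t+\lambda_1}{\lambda_1}.$$
Taking $\chi=\phi$ in case (i) and $\chi=\psi$ in case (ii), we obtain respectively
$$\|f_\rho-f_{\lambda_1}\|_\rho\le R\phi(\lambda_1),\qquad\sqrt{\lambda_1}\,\|f_\rho-f_{\lambda_1}\|_K\le R\phi(\lambda_1).\tag{8}$$

The parameter choice means that $(m\lambda_1)^{-1/2}=\lambda_2/\lambda_1=\phi(\lambda_1)$. So in Theorem 3.1,
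$$D=\big(3\kappa M\log(4/\eta)+\|B^*B\|M\big)\phi(\lambda_1).$$
Add (8) and use $\log(4/\eta)>1$. $\square$

**Corollary 3.1** (Hölder source condition). *For $\phi(t)=t^r$ the parameters are $\lambda_1=m^{-\frac1{2r+1}}$ and $\lambda_2=m^{-\frac{r+1}{2r+1}}$. In the setting of Theorem 3.2, with confidence $1-\eta$,*
$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho\le C_B\,m^{-\frac r{2r+1}}\log(4/\eta)\qquad\text{if }0<r\le1\text{ and (6) holds},$$
$$\|f_{\mathbf z,\lambda}-f_\rho\|_K\le C_B\,m^{-\frac{2r-1}{4r+2}}\log(4/\eta)\qquad\text{if }\tfrac12<r\le\tfrac32 .$$

**Remark 3.1.** Theorem 3.2 contains [1, Theorem 3.6], with the same parameters and source conditions. The constants there are $12\kappa M+2\|B^*B\|M+R$ in (i) and $6\kappa M+\|B^*B\|M+R$ in (ii). Condition (6) is assumed there for (i), with $8$ in place of $3$ [1, Eq. (31)]. The derivation of [1, Eq. (19)] also treats $B^*B$ as a bounded operator on $\mathscr L^2_{\rho_X}$, which does not follow from its boundedness on $\mathcal H_K$. The proof above has no such step.

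**Remark 3.2.** The intermediate estimates [1, Theorems 3.4 and 3.5] follow as well. Fix $B$ and $\lambda_2$, put $a=\lambda_1+\lambda_2\mu_B^2$, and let $f_\lambda$ minimize $\mathcal E(f)+\lambda_1\|f\|_K^2+\lambda_2\|Bf\|_K^2$. The expression $(\lambda_1\|f\|_K^2+\lambda_2\|Bf\|_K^2)/a$ is the square of an equivalent Hilbert norm that dominates $\|f\|_K$. Its reproducing kernel is continuous and at most $\kappa^2$ on the diagonal. Theorem 3.1, applied to this kernel with parameters $(a,0)$, gives with confidence $1-\eta$
$$\sqrt a\,\|f_{\mathbf z,\lambda}-f_\lambda\|_K\le\frac{3\kappa M\log(4/\eta)}{\sqrt{ma}},$$
and the same bound for $\|f_{\mathbf z,\lambda}-f_\lambda\|_\rho$ under (6).

**Remark 3.3.** For $r<1/2$, condition (6) and its counterpart in [1] both fail for large $m$. That range can be reached by citing a deeper inequality. Rudi et al. [11, Lemma 3.6] show that $L_K+\lambda_1I\le2(S_{\mathbf x}^*S_{\mathbf x}+\lambda_1I)$ with confidence $1-\eta/2$, provided that $m>3$ and $9\kappa^2m^{-1}\log(2m/\eta)\le\lambda_1\le\|L_K\|$. On this event we may take $N=\|\cdot\|_\rho/\sqrt2$ in the proof of Theorem 3.1. The first bound of Corollary 3.1 then holds with constant $\sqrt2\,C_B$ for every $0<r\le1$ and all large $m$, without (6).

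### 3.1. Application to manifold learning

Given further inputs $x_{m+1},\dots,x_n$ and weights $0\le\omega_{ij}\le\omega$, the graph Laplacian penalty of [2] is
$$\frac1{2n^2}\sum_{i,j=1}^n\omega_{ij}\big(f(x_i)-f(x_j)\big)^2 .$$
This non-negative quadratic form is at most $2\omega\kappa^2\|f\|_K^2$. It therefore equals $\|Bf\|_K^2$ for an operator with $\|B^*B\|\le2\omega\kappa^2$.

Here $B$ depends on the sample, and so does $f_\lambda$. The variables $(y_i-f_\lambda(x_i))K_{x_i}$ averaged in [1] then need not be independent. Theorem 3.2 holds for all $B$ on one event, so it applies directly, with $C_B\le3\kappa M+2\omega\kappa^2M+R$.

## 4. The a posteriori parameter choice

Write $f_{\mathbf z,s}$ for the estimator with parameters $(s,0)$. The balanced-discrepancy principle of [1] uses constants $C,c>0$, $q>1$ and a grid $s_j=s_0q^j$ with $0<s_0\le m^{-1/2}$. Following De Vito et al. [3], it takes $\bar\lambda_1$ to be the largest $s_i$ such that
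$$\|f_{\mathbf z,s_j}-f_{\mathbf z,s_{j-1}}\|_K\le\frac{4C\log(2/\eta)}{s_{j-1}\sqrt m},\qquad j=1,\dots,i-1.\tag{9}$$
It then determines $\bar\lambda_2$ from $\|S_{\mathbf x}f_{\mathbf z,\bar\lambda}-\mathbf y\|_m=c\delta$, where $\delta\ge\|S_{\mathbf x}f_\rho-\mathbf y\|_m$.

For $\phi(t)=t^r$ with $1/2<r\le3/2$, and $\lambda_1^o=m^{-1/(2r+1)}$, it is asserted in [1, Theorem 4.2] that with confidence $1-\eta$,
$$\|f_{\mathbf z,\bar\lambda}-f_\rho\|_K\le\widehat C\Big(\frac1{\sqrt m\,\lambda_1^o}+\frac{\bar\lambda_2}{m(\lambda_1^o)^2}\Big)\log(4/\eta),\tag{10}$$
where $\widehat C$ does not depend on $m$.

**Proposition 4.1.** *The estimate (10) is false in general.*

**Proof.** Let $X$ be one point, $K=1$ and $B=I$, and let $y$ equal $0$ or $1$ with equal probability. Then $f_\rho=1/2$ satisfies the source condition with $r=1$. We have $f_{\mathbf z,\lambda}=\bar y/(1+\lambda_1+\lambda_2)$, where the sample mean $\bar y$ tends to $1/2$. This and the following limits hold almost surely as $m\to\infty$.

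With $s=s_{j-1}$, the test (9) becomes
$$\frac{\bar y\,(q-1)s^2}{(1+s)(1+qs)}\le\frac{4C\log(2/\eta)}{\sqrt m}.$$
The left side increases with $s$ and has a positive limit for each fixed $s>0$. Hence $\bar\lambda_1\to0$.

Take $\delta=\|S_{\mathbf x}f_\rho-\mathbf y\|_m=1/2$ and $c=\sqrt5/2$. The discrepancy equation becomes
$$(f_{\mathbf z,\bar\lambda}-\bar y)^2+\bar y(1-\bar y)=5/16 .$$
For large $m$ it has a unique solution $\bar\lambda_2\ge0$, and $f_{\mathbf z,\bar\lambda}\to1/4$, $\bar\lambda_2\to1$. The left side of (10) thus tends to $1/4$, while the right side is $O(m^{-1/6})$. $\square$

**Remark 4.1.** The argument in [1] takes the product $\|S_{\mathbf x}^*\|\,\|S_{\mathbf x}f_\rho-\mathbf y\|_m$ to be $O(1/m)$. For the map $S_{\mathbf x}^*$ defined in Section 2, this product is unchanged when the norm of $\mathbb R^m$ is rescaled, and in the example it equals $1/2$.

The energy norm gives a valid bound for the effect of the second parameter.

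**Proposition 4.2.** *Almost surely, for all $\lambda_1>0$ and $\lambda_2\ge0$,*
$$\|f_{\mathbf z,\lambda}-f_{\mathbf z,\lambda_1}\|_K\le\|B^*B\|M\,\lambda_2\lambda_1^{-3/2}.$$

**Proof.** By (2), $A(f_{\mathbf z,\lambda}-f_{\mathbf z,\lambda_1})=-\lambda_2B^*Bf_{\mathbf z,\lambda_1}$. Comparing the value of the single-penalty functional at $f_{\mathbf z,\lambda_1}$ with its value at $0$ gives $\lambda_1\|f_{\mathbf z,\lambda_1}\|_K^2\le M^2$. Now apply (4). $\square$

Consequently, any $\|\cdot\|_K$ error bound for the single-penalty balancing principle passes to $f_{\mathbf z,\bar\lambda}$ with the additional term $\|B^*B\|M\bar\lambda_2\bar\lambda_1^{-3/2}$. The example shows that the discrepancy equation alone does not make this term small.
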